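\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathsf{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\W{\mathbf{W}}
\def\Rh{\widehat{R}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\title[Partial regularity along controlled trajectories]{Partial Regularity along Controlled Trajectories: Which Lie Brackets Survive a Drift Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a possibly degenerate diffusion $X$ in $\R^n$ with a smooth, uncontrolled noise coefficient $\sigma$ and an arbitrary adapted, locally square-integrable drift. Let $\Rh(x)$ be spanned by the columns of $\sigma$ and their first Lie brackets at $x$. For almost every $t$, every locally semiconvex function is almost surely differentiable at $X_t$ along $\Rh(X_t)$, and the law of $X_t$ is absolutely continuous on $\{\Rh=\R^n\}$. Longer brackets can be neutralized, even under H\"ormander's condition. If $\dim\Rh\le k$ everywhere, an arbitrarily small continuous Stratonovich drift holds the state in a compact set of Hausdorff dimension at most $k$, with high probability and for most of a given time interval. If $\dim\Rh\equiv k$, this dimension is optimal. If moreover $n\ge 3k+2$, the set can be made to consist of kinks of a semiconvex viscosity supersolution of the HJB equation, along any prescribed smooth vector field transversal to $\Rh$.
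\end{abstract}

\maketitle

\section{Introduction}

Let $\sigma_1,\dots,\sigma_m$ be smooth vector fields on $\R^n$, bounded together with all their derivatives, and let $\sigma$ be the matrix having them as columns. Define
\[
R(x)\coloneqq\Span\{\sigma_i(x)\},\qquad \Rh(x)\coloneqq\Span\{\sigma_i(x),\,[\sigma_i,\sigma_l](x)\},\qquad \mathcal{L}\coloneqq\frac12\sum_{i=1}^m\sigma_i^2 .
\]
We consider the drift-controlled Stratonovich equation
\begin{equation}\label{eq:SDE}
dX_t=\alpha_t\,dt+\sum_{i=1}^m\sigma_i(X_t)\circ dW^i_t,\qquad X_0=x_0,
\end{equation}
where $\alpha$ is an adapted $\R^n$-valued process. This covers the It\^o equation $dX_t=\beta(X_t,a_t)dt+\sigma(X_t)dW_t$, since the It\^o correction can be absorbed into $\alpha$. The model Hamilton--Jacobi--Bellman (HJB) equation, corresponding to $|\alpha|\le1$, is
\begin{equation}\label{eq:HJB}
\mathcal{L}v+|Dv|-\rho v=0 .
\end{equation}

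Federico, Ferrari and Rosestolato \cite{FFR} proved that a locally semiconvex viscosity supersolution of an HJB equation is differentiable along $R(x)$ at every point $x$. This makes the optimal feedback map meaningful when the control acts within $R(x)$. In \cite[Sec.~3.2]{FFR} they combine this structure condition with H\"ormander's condition and the density it provides. If the control can push outside $R(x)$, the kinks that their theorem leaves open begin to matter. We therefore ask:
\begin{quote}
\emph{Can a controller hold the state on the kinks of a semiconvex supersolution for a positive amount of time? Does H\"ormander's condition prevent it?}
\end{quote}

The answer depends on $\Rh$, and not on the full Lie algebra. Theorem \ref{thm:main} shows that, for every locally square-integrable control and almost every $t$, semiconvex functions are a.s.\ differentiable at $X_t$ along $\Rh(X_t)$. Moreover, the law of $X_t$ has dimension at least $k$ on $\{\dim\Rh\ge k\}$ and is absolutely continuous on $\{\Rh=\R^n\}$. Differentiability along $\Rh$ at \emph{every} point is false, even for supersolutions (Remark \ref{rem:barrier}).

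Theorem \ref{thm:converse} is the converse. If $\dim\Rh\le k$, an arbitrarily small continuous control confines the state to a set of dimension at most $k$, with high probability and for most times. If $\dim\Rh\equiv k$ and $n\ge3k+2$, this set can be made of kinks of a semiconvex supersolution of \eqref{eq:HJB}, along any given field transversal to $\Rh$. Thus two Brownian motions can always be confined to dimension three, however large $n$ is and even if the uncontrolled process has a smooth density.

The threshold comes from scaling. Over a time $h$, brackets of length one, two and three move the state by $h^{1/2}$, $h$ and $h^{3/2}$, while a bounded drift moves it by $h$. First brackets are therefore critical. They survive because, at almost every time, the displacement due to the drift can be predicted up to $o(h)$.

Let us compare with earlier work. For a smooth feedback drift, all brackets contribute to the density \cite{H}. By Girsanov's theorem, absolute continuity persists if one adds a drift $\sigma(X_t)u_t$ with $u$ bounded. For arbitrary bounded drifts and nondegenerate noise, it follows for almost every $t$ from Krylov's estimates \cite[Ch.~2]{Krylov}. The one-step method for rough coefficients \cite{FP,Romito} needs an error that is smaller than the noise at a definite rate, and no such rate is available here. The first-bracket criterion of \cite{BC} concerns Malliavin differentiable functionals. On Carnot groups, absolute continuity of measures under hypoelliptic constraints is obtained by singular integrals in \cite{DMMPR}. Differentiability of convex functions along $R(X_t)$ is implicit in Bouleau's description of the martingale part of a convex function of a semimartingale \cite{Bouleau}; see also \cite{Grinberg}. On the negative side, a rough drift can destroy uniqueness for kinetic equations \cite{CdR}, where the drift itself transmits the noise. To our knowledge, neither the survival of first brackets under arbitrary drifts nor the failure of longer ones has been established before.

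Our proof of absolute continuity iterates the one-step idea of \cite{FP} over all scales and concludes with the Hellinger argument of Kakutani and Kabanov--Liptser--Shiryaev \cite{KLS}. The confining set is inspired by the surfaces of Alberti \cite{Alberti} and Balogh \cite{Balogh}, which are tangent to a non-integrable distribution on a Cantor set. To turn it into a set of kinks, the controller records its position in the Cantor construction in spare directions.

Section \ref{sec:main} contains the regularity theorem and Section \ref{sec:converse} its converse. Section \ref{sec:appl} derives a dichotomy for analytic H\"ormander systems and a feedback characterization of optimal controls that act within $\Rh$.

\subsection*{Notation}
We write $P_S$ for the orthogonal projection onto a subspace $S$, $D^-v$ for the subdifferential, and $D_Sv(x)$ for the differential at $x$ of the restriction of $v$ to $x+S$. A function is locally semiconvex if, locally, it becomes convex after adding a multiple of $|x|^2$. For such a function, $D_Sv(x)$ exists if and only if $P_SD^-v(x)$ is a singleton, and then the two coincide \cite[Thms.~23.4 and 25.2]{Rock}. Closed Euclidean balls are denoted by $B_r(x)$. We put $[Y,Z]=DZ\,Y-DY\,Z$ and $\sigma_w=\sum_iw_i\sigma_i$ for $w\in\R^m$. The matrix $\Gamma(x)$ has columns $[\sigma_i,\sigma_l](x)$, $i<l$. The constant $C$ may change from line to line.

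\section{Partial regularity along controlled trajectories}\label{sec:main}

Let $W$ be an $m$-dimensional Brownian motion on a filtered space $(\Omega,\F,(\F_t),\P)$ satisfying the usual conditions.

\begin{definition}[Control]
A control is a progressively measurable $\R^n$-valued process $\alpha$ such that $\int_0^T|\alpha_t|^2dt<\infty$ a.s.\ for every $T$. The solution $X$ of \eqref{eq:SDE} is its controlled trajectory.
\end{definition}

For $\zeta=(w,z)\in\R^m\times\R^{m(m-1)/2}$, put $\|\zeta\|=|w|+|z|^{1/2}$ and
\[
\Theta(x,\zeta)\coloneqq x+\sigma_w(x)+\tfrac12D\sigma_w(x)\sigma_w(x)+\Gamma(x)z .
\]
With the group law $\zeta\zeta'=(w+w',z+z'+\frac12w\wedge w')$, Taylor's formula gives
\begin{equation}\label{eq:group}
\Theta(\Theta(x,\zeta),\zeta')=\Theta(x,\zeta\zeta')+O(r^3),\qquad \Theta(x+u,\zeta)=\Theta(x,\zeta)+u+O(r|u|)
\end{equation}
for $\|\zeta\|,\|\zeta'\|\le r\le1$. Let $\W_{s,t}$ be the pair formed by $W_t-W_s$ and the L\'evy areas on $[s,t]$. Let $\Phi_t$ be the flow of \eqref{eq:SDE} with $\alpha=0$, and $\mathsf{P}_t$ its semigroup. We use four known facts.

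\begin{enumerate}[(F1)]
\item The maps $\Phi_t$ are diffeomorphisms. They, their inverses and their spatial derivatives are jointly continuous, and $\Phi_t\circ\Phi_s^{-1}$ is a copy of $\Phi_{t-s}$ independent of $\F_s$. By the It\^o--Wentzell formula, the controlled trajectories are exactly the processes
\[
X_t=\Phi_t(U_t),\qquad \alpha_t=D\Phi_t(U_t)\dot U_t,
\]
with $U$ adapted and absolutely continuous, $U_0=x_0$, and $\dot U\in L^2_{\rm loc}$ a.s.\ \cite[Chs.~3--4]{Kunita}.

\item For each $T$ there is an a.s.\ finite $\Lambda$ such that, for $0\le s\le t\le T$ with $t-s\le h\le1/3$ and all $u\in\R^n$,
\[
\|\W_{s,t}\|\le\Lambda\sqrt{h\log(1/h)},\qquad |\Phi_t(u)-\Theta(\Phi_s(u),\W_{s,t})|\le\Lambda h^{4/3}.
\]
These are L\'evy's modulus and Davie's estimate for the Brownian rough path \cite[Chs.~10, 13, 17]{FV}.

\item $\W_{s,s+h}$ is independent of $\F_s$. It is distributed as $(\sqrt h\,w,hz)$, where $(w,z)$ has a fixed law $\mathsf m$ with bounded density \cite{Gaveau}.

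\item Suppose $\sigma\sigma^*+\Gamma\Gamma^*\ge cI$ on $\R^n$ for some $c>0$. Then $\mathsf P_h$ has a density $p_h(x,y)$ which is smooth in $(x,y)$, and
\[
|D\mathsf P_hf(x)|\le Ch^{-1}\big(\mathsf P_hf^2(x)\big)^{1/2},\qquad f\in C_c^\infty(\R^n),\ 0<h\le1 .
\]
This follows by Cauchy--Schwarz from the integration by parts formula of \cite{KS,Kusuoka}. That formula writes the derivative of $\mathsf P_hf$ along a bracket of length $l$ as $h^{-l/2}\E[f(\Phi_h(x))\Xi]$, with $\E\,\Xi^2$ bounded uniformly in $x$ and $h\le1$.
\end{enumerate}

We also need boxes in the spirit of \cite{NSW}. With $s_1(x),\dots,s_m(x)$ the singular values of $\sigma(x)$, set
\[
Q(x,r)\coloneqq\{x+\sigma_w(x)+u:\ |w|\le r,\ |u|\le r^2\},\qquad N(x,r)\coloneqq\prod_{i=1}^m\Big(1+\frac{s_i(x)}r\Big).
\]
Since $\sigma$ is bounded and Lipschitz, the following hold for $r\le1\le\lambda$.
\begin{enumerate}[(Q1)]
\item $\Theta(x,\zeta)\in Q(x,C\|\zeta\|)$. If $y\in Q(x,r)$, then $Q(y,r)\subset Q(x,Cr)$ and $Q(x,r)\subset Q(y,Cr)$.
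\item The volume of $Q(x,r)$ is comparable to $r^{2n}N(x,r)$, and $Q(x,\lambda r)$ is covered by $(C\lambda)^{2n}N(x,r)$ balls of radius $r^2$.
\item $N(x,r)$ is nonincreasing in $r$, and $N(x,r)\le(C\lambda)^mN(y,r)$ if $|x-y|\le\lambda r$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $X$ be a controlled trajectory. For all $t>0$ outside a Lebesgue null set, the following hold.
\begin{enumerate}[(i)]
\item Every locally semiconvex $v\colon\R^n\to\R$ is a.s.\ differentiable at $X_t$ along $\Rh(X_t)$.
\item The restriction of the law of $X_t$ to the open set $\{\Rh=\R^n\}$ is absolutely continuous.
\item For every integer $k$ and every Borel set $E$ with $\dim_{\mathcal H}E<k$,
\[
\P\big(X_t\in E,\ \dim\Rh(X_t)\ge k\big)=0 .
\]
\end{enumerate}
If $\alpha$ has continuous paths, then (i) and (iii) hold for every $t>0$.
\end{theorem}

\begin{proof}
Write $X_t=\Phi_t(U_t)$, and fix $t>0$ at which $U$ is a.s.\ differentiable. By Fubini's theorem almost every $t$ qualifies, and every $t$ does if $\alpha$ is continuous. For an integer $b\ge2$ and large $j$, put
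\[
h_j=b^{-j},\qquad t_j=t-h_j,\qquad u_j=2U_{t-h_j}-U_{t-2h_j},\qquad \eta_j=\Phi_{t_j}(u_j).
\]
Then $u_j$ and $\eta_j$ are $\F_{t_j}$-measurable, and $u_j=U_t+o(h_j)$. By (F1) and (F2), almost surely $\eta_j\to X_t$ and
\begin{equation}\label{eq:predict}
X_t=\Theta(\eta_j,\W_{t_j,t})+o(h_j),\qquad \eta_{j+1}=\Theta(\eta_j,\W_{t_j,t_{j+1}})+o(h_j).
\end{equation}
We take $b=2$ in the proofs of (i) and (ii).

\medskip
\noindent\emph{Proof of (i).}
Let $Y$ be one of the fields $\sigma_i$, $[\sigma_i,\sigma_l]$. Choose Borel selections $p^+(x),p^-(x)\in D^-v(x)$ that respectively maximize and minimize $\langle\cdot,Y(x)\rangle$, and put $\omega=p^+-p^-$. It suffices to show that $\omega(X_t)\perp\Rh(X_t)$ a.s. By Lusin's theorem we may work on an event $\Omega'=\{X_t\in E\}$, where $E$ is compact and $p^\pm$ are continuous on $E$. Semiconvexity gives $\langle p^\pm(y)-p^\mp(y'),y-y'\rangle\ge-C|y-y'|^2$ for nearby $y,y'\in E$. Hence
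\begin{equation}\label{eq:tangent}
\langle\omega(x),y-y'\rangle=o(|y-y'|)\qquad\text{as }y,y'\to x\text{ in }E .
\end{equation}

Define the random function
\[
d_j(w,z)=1\wedge h_j^{-1}\dist\big(\Theta(\eta_j,(\sqrt{h_j}\,w,h_jz)),E\big).
\]
By (F3), $\int d_j\,d\mathsf m=\E[D_j|\F_{t_j}]$, where $D_j=1\wedge h_j^{-1}\dist(\Theta(\eta_j,\W_{t_j,t}),E)$. By \eqref{eq:predict}, $D_j1_{\Omega'}\to0$ in $L^1$. Since $X$ is continuous, $\P(\Omega'|\F_{t_j})\to1_{\Omega'}$. So, along a subsequence, $\int d_j\,d\mathsf m\to0$ a.s.\ on $\Omega'$.

Fix such an outcome and put $x=X_t$. Along a further subsequence, $d_j\to0$ on a set $Z$ of full $\mathsf m$-measure, hence of positive Lebesgue measure. Given $(w,z),(w',z')\in Z$, we obtain points $y_j,y_j'\in E$ tending to $x$ such that
\[
h_j^{-1/2}(y_j-y_j')\to\sigma(x)(w-w'),\qquad\text{and}\qquad h_j^{-1}(y_j-y_j')\to\Gamma(x)(z-z')\ \text{ if }w=w'.
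\]
By \eqref{eq:tangent}, these limits are orthogonal to $\omega(x)$. The differences $w-w'$ span $\R^m$. Some section $\{z:(w,z)\in Z\}$ has positive measure, so its differences span $\R^{m(m-1)/2}$. Thus $\omega(x)\perp\Rh(x)$.

\medskip
\noindent\emph{Proof of (ii).}
We first reduce to the setting of (F4). Let $O$ be an open ball with closure in $\{\Rh=\R^n\}$. Let $\chi$ be smooth, equal to $0$ on $O$, and equal to $1$ outside a compact subset of $\{\Rh=\R^n\}$. Add the fields $\chi\partial_1,\dots,\chi\partial_n$, driven by new independent Brownian motions. The enlarged system satisfies the assumption of (F4). For rational $s$, let $X^s$ be its trajectory with control $\alpha$, started from $X_s$ at time $s$. On $\{X_t\in O\}$ we have $X_t=X^s_t$ for some rational $s<t$. Countably many balls $O$ cover $\{\Rh=\R^n\}$, so we may assume that (F4) applies.

\smallskip
\noindent\textsc{Claim I.} For almost every $t$, $\sum_jh_j^{-2}|u_{j+1}-u_j|^2<\infty$ a.s.

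\smallskip
Let $\varphi=2\cdot1_{[1/2,1]}-1_{[1,2]}$ and $\varphi_h=h^{-1}\varphi(\cdot/h)$. For $2h_j<t<T$ we have
\[
h_j^{-1}(u_{j+1}-u_j)=\big((\dot U1_{[0,T]})*\varphi_{h_j}\big)(t).
\]
Since $|\widehat\varphi(\tau)|\le C\min(|\tau|,|\tau|^{-1})$, the sum $\sum_j|\widehat\varphi(h_j\tau)|^2$ is bounded. By Plancherel's theorem, the series is pathwise integrable over $t\in(0,T)$. Fubini's theorem gives the claim.

\smallskip
\noindent\textsc{Claim II.} For $t$ as in \textsc{Claim I}, the law of $X_t$ is absolutely continuous.

\smallskip
By (F4) and duality, $\int_{\{p_h>0\}}|D_xp_h|^2/p_h\,dy\le Ch^{-2}$. Integrating $D_x\sqrt{p_h}$ along a segment, we get
\begin{equation}\label{eq:hell}
\big\|\sqrt{p_h(x,\cdot)}-\sqrt{p_h(x',\cdot)}\big\|_{L^2}\le C|x-x'|/h .
\end{equation}
Let $\xi_j=\Phi_{t_j}(u_{j-1})$. Given $\F_{t_j}$, the point $\xi_{j+1}$ has density $f_j=p_{h_{j+1}}(\eta_j,\cdot)$. We compare it with $\tilde f_j=p_{h_{j+1}}(\xi_j,\cdot)$. Put $H_j=\|f_j^{1/2}-\tilde f_j^{1/2}\|_{L^2}$. Pathwise, $|\eta_j-\xi_j|=O(|u_j-u_{j-1}|)$, so \eqref{eq:hell} and \textsc{Claim I} give $\sum_jH_j^2<\infty$ a.s.

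The ratios $Z_j=\tilde f_j(\xi_{j+1})/f_j(\xi_{j+1})$ satisfy
\[
\E\big[1-\sqrt{Z_j}\,\big|\F_{t_j}\big]=\tfrac12H_j^2,\qquad \E\big[(1-\sqrt{Z_j})^2\big|\F_{t_j}\big]\le H_j^2 .
\]
By martingale convergence, the series $\sum_j(1-\sqrt{Z_j})$ and $\sum_j(1-\sqrt{Z_j})^2$ converge a.s. Therefore the products $\Pi_J=\prod_{j\ge J}Z_j$ converge, and a.s.\ $\Pi_J>0$ for all large $J$.

Let $0\le\phi\in C_c(\R^n)$. Since $h_j=2h_{j+1}$,
\[
\E\big[Z_j\,\mathsf P_{h_{j+1}}\phi(\xi_{j+1})\big|\F_{t_j}\big]\le\int\tilde f_j\,\mathsf P_{h_{j+1}}\phi\,dy=\mathsf P_{h_j}\phi(\xi_j).
\]
So $Z_J\cdots Z_{j-1}\mathsf P_{h_j}\phi(\xi_j)$, $j\ge J$, is a nonnegative supermartingale. Its limit is $\Pi_J\phi(X_t)$, and Fatou's lemma gives $\E[\Pi_J\phi(X_t)]\le\E\,\mathsf P_{h_J}\phi(\xi_J)$. The measure $\E[\Pi_J;X_t\in\cdot\,]$ is thus dominated by one with a density. The events $\{\Pi_J>0\}$ exhaust $\Omega$ up to a null set, which proves the claim.

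\medskip
\noindent\emph{Proof of (iii).}
Fix a compact subset $K$ of the open set $\{\dim\Rh\ge k\}$. The constants below depend on $K$, but not on $b$.

\smallskip
\noindent\textsc{Claim III.} There is $c>0$ with the following property. If $\dist(x,K)\le c$, $1\le\lambda\le c/\sqrt h$, $h/2\le s\le h$, $0<\delta\le2$ and $y\in\R^n$, then
\[
\P\big(\|\W_{0,s}\|\le\lambda\sqrt h,\ |\Theta(x,\W_{0,s})-y|\le\delta h\big)\le\frac{(C\lambda)^C\,\delta^k}{N(x,\sqrt h)} .
\]

By (F3), it suffices to bound the Lebesgue measure of the set of $(w,z)$ with $\|(w,z)\|\le\lambda$ for which
\[
h^{-1/2}\sigma w+\tfrac12D\sigma_w\sigma_w+\Gamma z
\]
lies in a given ball of radius $\delta$. All coefficients are evaluated at $x$. Near $K$, the $k$-th largest singular value of $(\sigma,\Gamma)$ is at least some $2c_1>0$.

Let $S\subset\R^m$ be spanned by the right singular vectors of $\sigma$ with $s_i\ge C_1\lambda\sqrt h$, and let $l=\dim S$. If $c\le c_1/C_1$, the $k$-th singular value of $(\sigma P_S,\Gamma)$ is at least $c_1$. Projecting onto $(\sigma S)^\perp$ changes this matrix by one of rank at most $l$. Hence there is a subspace $S'$ of dimension $(k-l)^+$ on which $|P_{(\sigma S)^\perp}\Gamma z|\ge c_1|z|$. It follows that
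\[
|h^{-1/2}\sigma\bar w+\Gamma\bar z|\ge c_2\big(h^{-1/2}|\sigma\bar w|+|\bar z|\big),\qquad(\bar w,\bar z)\in S\times S',
\]
with $c_2>0$ independent of $C_1$.

Between two points of our set that differ by $(\bar w,\bar z)\in S\times S'$, the quadratic term changes by at most $C\lambda|\bar w|\le(C/C_1)h^{-1/2}|\sigma\bar w|$. For $C_1$ large we conclude that $h^{-1/2}|\sigma\bar w|+|\bar z|\le C\delta$. So each slice of the set parallel to $S\times S'$ has measure at most
\[
C\delta^k\prod_{s_i\ge C_1\lambda\sqrt h}\frac{\sqrt h}{s_i}\le\frac{(C\lambda)^m\delta^k}{N(x,\sqrt h)} .
\]
Integrating over the remaining variables proves the claim.

\smallskip
\noindent\textsc{Claim IV.} If $\dim_{\mathcal H}E<k$, then $\P(X_t\in E\cap K)=0$.

\smallskip
Let $\lambda_j$ be the least positive integer with $\|\W_{t_j,t_{j+1}}\|+\|\W_{t_j,t}\|\le\lambda_j\sqrt{h_j}$. By scaling, this sequence is stationary, with mean less than an integer $C_0$ independent of $b$. Its tail is trivial, by Blumenthal's law for $W$ reversed at time $t$. Let $\Omega_{J_0}$ be the event that, for all $j\ge J_0$, both errors in \eqref{eq:predict} are at most $h_{j+1}$ and
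\begin{equation}\label{eq:lambda}
\lambda_j\le j,\qquad\lambda_{J_0}+\dots+\lambda_j\le C_0j .
\end{equation}
By the Borel--Cantelli lemma and the ergodic theorem, $\P(\Omega_{J_0})\to1$ as $J_0\to\infty$.

Fix a large $J_0$, an integer $J>J_0$ and $y\in K$. Put $Q_j=Q(y,C\lambda_j\sqrt{h_j})$ and $N_j=N(y,\sqrt{h_j})$. On $\Omega_{J_0}\cap\{|X_t-y|\le h_J\}$, property (Q1) shows that all of the following events occur:
\begin{align*}
A_j&=\{\eta_j\in Q_j,\ \|\W_{t_j,t_{j+1}}\|\le\lambda_j\sqrt{h_j},\ \Theta(\eta_j,\W_{t_j,t_{j+1}})\in Q_{j+1}\},\qquad J_0\le j<J,\\
A_J&=\{\eta_J\in Q_J,\ \|\W_{t_J,t}\|\le\lambda_J\sqrt{h_J},\ |\Theta(\eta_J,\W_{t_J,t})-y|\le2h_J\}.
\end{align*}
Now replace $(\lambda_{J_0},\dots,\lambda_J)$ in these events by a deterministic sequence obeying \eqref{eq:lambda}. Then $A_j\in\F_{t_{j+1}}$ for $j<J$. Cover $Q_{j+1}$ by balls of radius $h_{j+1}$ as in (Q2). \textsc{Claim III} and (Q3) yield
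\[
\P(A_j|\F_{t_j})\le(C\lambda_j\lambda_{j+1})^C\,b^{-k}\frac{N_{j+1}}{N_j}\quad(j<J),\qquad\P(A_J|\F_{t_J})\le\frac{(C\lambda_J)^C}{N_J}.
\]
The factors $N_j$ telescope, and $\prod_j\lambda_j\le e^{C_0J}$. There are at most $2^{C_0J}$ admissible sequences. Summing over them,
\[
\P\big(\Omega_{J_0},\ |X_t-y|\le b^{-J}\big)\le C_2^J\,b^{-k(J-J_0)},
\]
with $C_2$ independent of $b$. By the mass distribution principle, $\P(\Omega_{J_0},X_t\in E\cap K)=0$ whenever $\dim_{\mathcal H}E<k-\log C_2/\log b$. Choose $b$ large and let $J_0\to\infty$. This proves the claim, and exhausting $\{\dim\Rh\ge k\}$ by compact sets gives (iii).
\end{proof}

\begin{remark}\label{rem:barrier}
Item (i) has no pointwise counterpart. Given $x$ and a subspace $S\supseteq R(x)$, put
\[
\psi(y)=\big(P_{S^\perp}(y-x),\,|y-x|^2\big),\qquad H^\delta_{x,S}=(|\psi|^2+\delta^2)^{1/2}.
\]
Since $P_{S^\perp}\sigma_i(x)=0$, we have $|\sigma_i\psi|^2\le C|y-x|^2\le CH^\delta_{x,S}$. Hence, for $\delta>0$,
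\begin{equation}\label{eq:barrier}
\mathcal LH^\delta_{x,S}\le|\mathcal L\psi|+\frac{\sum_i|\sigma_i\psi|^2}{2H^\delta_{x,S}}\le C\big(1+H^\delta_{x,S}\big),
\end{equation}
with $C$ independent of $x$, $S$ and $\delta$. Letting $\delta\to0$, we see that $1+H^0_{x,R(x)}$ is a convex viscosity supersolution of $\mathcal Lv-\rho v=0$ for $\rho\ge C$. It is not differentiable at $x$ in any direction outside $R(x)$.
\end{remark}

\section{Confinement of the state to the kinks of a supersolution}\label{sec:converse}

As in \cite{FFR}, a continuous $v$ is a viscosity supersolution of \eqref{eq:HJB} if $\mathcal L\varphi+|D\varphi|-\rho v\le0$ at every local minimum point of $v-\varphi$, for every $\varphi\in C^2$.

\begin{theorem}\label{thm:converse}
Assume that $\dim\Rh(x)\le k$ for all $x\in\R^n$. Let $x_0\in\R^n$, $T>0$ and $\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item There are a compact set $E\subset\R^n$ with $\dim_{\mathcal H}E\le k$, a compact set $\mathcal T\subset[0,T]$ of measure at least $(1-\eps)T$, and a control $\alpha$ with continuous paths and $|\alpha|\le\eps$, such that
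\[
\P\big(X_t\in E\ \text{ for all }t\in\mathcal T\big)\ge1-\eps .
\]
\item Assume in addition that $\dim\Rh\equiv k$ and $n\ge3k+2$. Let $Y$ be a smooth vector field with $Y(x)\notin\Rh(x)$ for all $x$. Then the objects in (i) can be chosen so that, for every large $\rho$, equation \eqref{eq:HJB} has a bounded, Lipschitz, semiconvex viscosity supersolution which is not differentiable along $Y(x)$ at any $x\in E$.
\end{enumerate}
\end{theorem}

If $\dim\Rh\equiv k$, Theorem \ref{thm:main}(iii) shows that $\dim_{\mathcal H}E=k$, and that no control can achieve (i) with a set of smaller dimension.

\begin{proof}
One construction serves both items. We fix its parameters first and then prove four claims.

\smallskip
\noindent\emph{Spare directions.}
For (i) alone, set $d=0$ and $\theta=1/4$, and omit all terms containing $e$ or $\nu$ below. For (ii), set $d=2k+1$, and choose $\gamma$ and $\theta\in(0,1/4]$ with
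\begin{equation}\label{eq:exponents}
k/d<\gamma<1/2,\qquad(1+\theta)(1+\gamma+\theta)<3/2 .
\end{equation}
Let $e_0$ be the normalized projection of $Y$ onto $\Rh^\perp$. The bundle $(\Rh\oplus\R e_0)^\perp$ over $\R^n$ is smooth and trivial, of rank $n-k-1\ge d$. Choose smooth orthonormal sections $e_1,\dots,e_d$ of it, and let $e(x)$ be the $n\times d$ matrix with these columns.

\smallskip
\noindent\emph{The good event.}
Choose a constant $\Lambda$ and an event $\Omega_0$ of probability at least $1-\eps$ on which (F2) holds with this $\Lambda$ and, for all $s\le T$,
\[
\Phi_s(B_1(x_0))\subset B_\Lambda(0),\qquad|D\Phi_s|\le\Lambda\ \text{ on }B_1(x_0),
\]
and $|D\Phi_s^{-1}|\le\Lambda$ at all points within distance $1$ of $\Phi_s(B_1(x_0))$. This is possible by (F1) and (F2).

\smallskip
\noindent\emph{Scales.}
Let $h_0$ be small, with $T/h_0$ an integer, and put
\[
h_{j+1}=\frac{h_j}{\lceil h_j^{-\theta}\rceil},\qquad L_j=\log\frac1{h_j},\qquad\ell_j=L_j\sqrt{h_j},\qquad r_j=\frac{\sqrt{h_j}}{L_j}.
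\]
Constants may now depend on $\Lambda$, on the exponents, and on $e_0,e$ over $B_{\Lambda+1}(0)$, but not on $j$ or $h_0$. We write $a_j\ll b_j$ if $a_j/b_j\to0$ as $h_0\to0$, uniformly in $j$. Since $\frac12h_j^{1+\theta}\le h_{j+1}\le h_j^{1+\theta}$,
\begin{equation}\label{eq:scales}
\ell_j^3+h_j^{4/3}\ll r_{j+1}^2,\qquad\ell_{j+1}\ll r_j\ll\ell_j,\qquad\sum_iL_i^{-1}\ll1 .
\end{equation}
We take $h_0$ small enough for the finitely many uses of such relations below.

\smallskip
\noindent\emph{The forest.}
We build finitely many trees whose nodes carry points of $\R^n$, and we denote a node by its point. The roots, of level $0$, are finitely many points $c\in B_\Lambda(0)$ whose boxes $Q(c,r_0)$ cover $B_\Lambda(0)$. A node $c$ of level $j$ has the \emph{patch}
\[
S(c)=\{\Theta(c,\zeta):\|\zeta\|\le\ell_j\}.
\]
Choose a maximal family of points $\bar c\in S(c)$ whose boxes $Q(\bar c,r_{j+1})$ are pairwise disjoint. Give each $\bar c$ a label $\nu\in[0,1]^d$, to be specified before \textsc{Claim III}. The children of $c$ are the points
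\begin{equation}\label{eq:child}
c'=\bar c+r_{j+1}^2\,e(c)\nu .
\end{equation}
All nodes lie in $B_{\Lambda+1}(0)$. By maximality and (Q1), there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:cover}
\dist(y,S(c))\le r_{j+1}^2\quad\Longrightarrow\quad y\in Q(c',C_1r_{j+1})\ \text{ for some child }c'\text{ of }c .
\end{equation}

Every branch $\pi=(c_0,c_1,\dots)$ converges to a point $x(\pi)$. Let $E$ be the set of these limits. If $\nu_1,\nu_2,\dots$ are the labels along $\pi$, then for each $j$ there is $\zeta$ with $\|\zeta\|\le2\ell_j$ such that
\begin{equation}\label{eq:rep}
x(\pi)=\Theta(c_j,\zeta)+e(c_j)\sum_{i>j}r_i^2\nu_i+O(\ell_j^3).
\end{equation}
To see this, prove the same formula for $c_J$, with the sum stopped at $J$, by downward induction on $j$. In the inductive step, insert \eqref{eq:child} for $c_{j+1}$, and use \eqref{eq:group} and $e(c_{j+1})=e(c_j)+O(\ell_j)$. The constants do not accumulate, because $\ell_{j+1}\ll\ell_j$. Then let $J\to\infty$.

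\medskip
\noindent\textsc{Claim I.} A node of level $j$ has at most $C(\ell_j/r_{j+1})^{2k}$ children. The set $E$ is compact and $\dim_{\mathcal H}E\le k$.

\smallskip
Fix a node $c$ of level $j$, and write $\ell=\ell_j$ and $r=r_{j+1}$. Let $\mathcal U$ be the union of the disjoint boxes $Q(\bar c,r)$. By \eqref{eq:group} and \eqref{eq:scales}, each point of $\mathcal U$ has the form $\Theta(c,\zeta)+O(r^2)$ with $\|\zeta\|\le C\ell$. Use the identity
\[
D\sigma_w\sigma_w-D\sigma_{w'}\sigma_{w'}=D\sigma_{w+w'}\sigma_{w-w'}-[\sigma_w,\sigma_{w'}].
\]
For $y,y'\in\mathcal U$ with parameters $(w,z)$ and $(w',z')$, it gives
\[
|P_{\Rh(c)^\perp}(y-y')|\le C\ell\,|\sigma_{w-w'}(c)|+Cr^2\le C\ell\,(|y-y'|+\ell^2)+Cr^2 .
\]
So every section of $\mathcal U$ parallel to $\Rh(c)^\perp$ has diameter at most $Cr^2$. By Fubini's theorem, $\mathcal U$ meets each ball of radius $\ell^2$ in volume at most $C\ell^{2k}r^{2(n-k)}$. Since $\mathcal U\subset Q(c,C\ell)$, property (Q2) yields
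\begin{equation}\label{eq:count}
\sum_{\bar c}N(\bar c,r)\le C(\ell/r)^{2k}N(c,\ell).
\end{equation}
By (Q3), each term on the left is at least $N(c,\ell)/C$. This bounds the number of children. The space of branches is therefore compact, and so is its continuous image $E$.

Let $M_j$ be the sum of $N(c,\ell_j)$ over all nodes of level $j$. By \eqref{eq:count} and (Q3),
\[
\ell_{j+1}^{2k}M_{j+1}\le CL_{j+1}^{4k}\,\ell_j^{2k}M_j .
\]
For fixed $h_0$, the numbers $L_j$ grow geometrically. Hence $\ell_j^{2k}M_j\le e^{O(j^2)}=\ell_j^{-o(1)}$. By \eqref{eq:rep}, the boxes $Q(c,C\ell_j)$ of level $j$ cover $E$. So $E$ is covered by $CM_j\le(\ell_j^2)^{-k-o(1)}$ balls of radius $\ell_j^2$, which proves the claim.

\medskip
\noindent\textsc{Claim II.} Whatever the labels, there are $\mathcal T$ and $\alpha$ as in (i) such that, on $\Omega_0$, $X_t\in E$ for all $t\in\mathcal T$.

\smallskip
Divide $[0,T)$ into intervals of length $h_j$, said to be of level $j$. These partitions are nested. To each interval $I=[s,s+h_j)$ of level $j$ we attach an $\F_s$-measurable node $c_I$ of level $j$ and an $\F_s$-measurable point $u_I$. Let $I'$ be the interval of level $j-1$ containing $I$. For $j=0$, put $u_{I'}=x_0$ and read ``root'' for ``child of $c_{I'}$''.

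Put $y=\Phi_s(u_{I'})$. Let $c_I$ be the first child of $c_{I'}$ with $y\in Q(c_I,C_1r_j)$. Let $w$ be the vector of least norm with $|y-c_I-\sigma_w(c_I)|\le(C_1r_j)^2$. Then $y^*=\Theta(c_I,(w,0))$ satisfies $|y^*-y|\le C_2r_j^2$, and we set
\[
u_I=\Phi_s^{-1}(y^*).
\]
If there is no such child, or if this gives $|u_I-u_{I'}|>\Lambda C_2r_j^2$, we say that the step fails. In that case we take the first child and $u_I=u_{I'}$. In all cases $|u_I-u_{I'}|\le\Lambda C_2r_j^2$, so $u_I\in B_1(x_0)$.

We show by induction on $j$ that, on $\Omega_0$, no step fails and
\begin{equation}\label{eq:stay}
\dist(\Phi_t(u_I),S(c_I))\le r_{j+1}^2\qquad\text{for all }t\in I .
\end{equation}
A suitable $c_I$ exists by the choice of the roots if $j=0$, and by \eqref{eq:stay} for $I'$ and \eqref{eq:cover} otherwise. The bound on $D\Phi_s^{-1}$ then shows that the step does not fail. By (F2) and \eqref{eq:group},
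\[
\Phi_t(u_I)=\Theta(y^*,\W_{s,t})+O(h_j^{4/3})=\Theta\big(c_I,(w,0)\W_{s,t}\big)+O(h_j^{4/3}+\ell_j^3).
\]
Here $\|(w,0)\W_{s,t}\|\le C\sqrt{h_jL_j}\le\ell_j$. So \eqref{eq:stay} follows from \eqref{eq:scales}.

Let $\chi_j\colon\R\to[0,1]$ be smooth, $h_j$-periodic and zero near $h_j\mathbb Z$. We can require that $\chi_j=1$ except on a fraction $1/L_j$ of each period, and that $|\chi_j'|\le CL_j/h_j$. Let $I_j(t)$ be the interval of level $j$ containing $t$, and put $u_{I_{-1}(t)}=x_0$. Define
\[
U_t=x_0+\sum_{j\ge0}\chi_j(t)\big(u_{I_j(t)}-u_{I_{j-1}(t)}\big)\quad(t<T),\qquad U_t=x_0\quad(t\ge T).
\]
The $j$-th term is adapted and smooth in $t$, with derivative at most $Cr_j^2L_j/h_j=C/L_j$. Hence $U$ is $C^1$, stays in $B_1(x_0)$, and satisfies $|\dot U|\le\eps/\Lambda$. By (F1), $\Phi_t(U_t)$ is the trajectory of a continuous control, which is bounded by $\eps$ on $\Omega_0$. Let $\alpha$ be the radial projection of this control onto $B_\eps(0)$. By pathwise uniqueness, the trajectory is unchanged on $\Omega_0$.

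The set $\mathcal T=\{t\in[0,T]:\chi_j(t)=1\text{ for all }j\}$ is compact, of measure at least $(1-\eps)T$. For $t\in\mathcal T$ the series telescopes. On $\Omega_0$, \eqref{eq:stay} then gives
\[
X_t=\lim_j\Phi_t(u_{I_j(t)})=\lim_jc_{I_j(t)}\in E .
\]
This proves \textsc{Claim II}, and with it item (i).

\medskip
We turn to (ii) and specify the labels. For $j\ge1$, put $\kappa_j=h_j^\gamma$ and $\delta_j=(h_j/h_{j-1})^\gamma$. The bound on the number of children in \textsc{Claim I} does not depend on the labels. Since $\gamma d>k$, it shows that a node of level $j-1$ has at most $\delta_j^{-d}$ children. We give them distinct labels in $\delta_j\mathbb Z^d\cap[0,1]^d$. To a branch $\pi$ with labels $\nu_j$ we attach an address, a slope and a height:
\[
\xi(\pi)=\sum_{j\ge1}r_j^2\nu_j,\qquad q(\pi)=\sum_{j\ge1}\kappa_j\nu_j,\qquad\Psi(\pi)=\sum_{j\ge1}r_j^2\Big(\sum_{1\le i<j}\kappa_i\langle\nu_i,\nu_j\rangle+\frac{\kappa_j}2|\nu_j|^2\Big)\ge0 .
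\]
With $x=x(\pi)$, set $p^\pm(\pi)=e(x)q(\pi)\pm e_0(x)$.

\medskip
\noindent\textsc{Claim III.} There is $C_3$ such that, for any two branches $\pi,\pi'$ with the same root,
\[
\Psi(\pi')\ge\Psi(\pi)+\langle p^\pm(\pi),x(\pi')-x(\pi)\rangle-C_3|x(\pi')-x(\pi)|^2 .
\]

Quantities attached to $\pi'$ are primed. Suppose that the branches first differ at level $j\ge1$, and put $\ell=\ell_{j-1}$. Apply \eqref{eq:rep} to both branches at their common node $c_{j-1}$, with parameters $\zeta$ and $\zeta'$. Write $\zeta^{-1}\zeta'=(w,z)$. By \eqref{eq:group},
\[
x'-x=\sigma_w(x)+\tfrac12D\sigma_w(x)\sigma_w(x)+\Gamma(x)z+e(x)(\xi'-\xi)+O(\ell^3).
\]
In particular, $|\sigma_w(x)|\le|x'-x|+C\ell^2$. For $0\le i\le d$, differentiating $\langle e_i,\sigma_w\rangle\equiv0$ along $\sigma_w$ gives $\langle e_i,D\sigma_w\sigma_w\rangle=O(|\sigma_w|^2)$. The $e_i$ are orthonormal and orthogonal to $\Rh$, so
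\begin{equation}\label{eq:read}
\langle p^\pm,x'-x\rangle=\langle q,\xi'-\xi\rangle+O\big(|x'-x|^2+\ell^3\big).
\end{equation}

Next, let $\bar q=\sum_{i<j}\kappa_i\nu_i$, which is common to both branches. From the definitions,
\begin{align*}
\Psi'-\Psi-\langle\bar q,\xi'-\xi\rangle&=\tfrac12\kappa_jr_j^2\big(|\nu_j'|^2-|\nu_j|^2\big)+O(\kappa_jr_{j+1}^2),\\
\langle q-\bar q,\xi'-\xi\rangle&=\kappa_jr_j^2\langle\nu_j,\nu_j'-\nu_j\rangle+O\big(\kappa_{j+1}r_j^2|\nu_j'-\nu_j|+\kappa_jr_{j+1}^2\big).
\end{align*}
The difference of the main terms is $\frac12\kappa_jr_j^2|\nu'_j-\nu_j|^2$, and $|\nu_j'-\nu_j|\ge\delta_j$. The errors are negligible, because $\kappa_{j+1}/\kappa_j=\delta_{j+1}\ll\delta_j$ and, as $\gamma<1/2$, $r_{j+1}^2/r_j^2\le\delta_{j+1}^2\ll\delta_j^2$. Using also $\delta_j^2\ge h_j/h_{j-1}\ge h_j^\theta/2$, we find
\[
\Psi'-\Psi-\langle q,\xi'-\xi\rangle\ge\tfrac14\kappa_jr_j^2\delta_j^2\ge\tfrac18L_j^{-2}h_j^{1+\gamma+\theta}\gg\ell_{j-1}^3,
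\]
where the last relation follows from \eqref{eq:exponents}. This gain absorbs the term $O(\ell^3)$ in \eqref{eq:read}, and the claim follows.

\medskip
\noindent\textsc{Claim IV.} The supersolution in (ii) exists.

\smallskip
Fix a root $c$, and let $E_c$ be the set of limits of its branches. With $M=2C_3+2$, define
\[
g_c(y)=\Big(1+\sup_{\pi,\pm}\big\{\Psi(\pi)+\langle p^\pm(\pi),y-x(\pi)\rangle-M|y-x(\pi)|^2\big\}\Big)^+,
\]
where $\pi$ ranges over the branches from $c$. This function is compactly supported, Lipschitz and semiconvex.

Let $x=x(\pi_0)\in E_c$, $S=\Rh(x)$ and $y=x+\eta$. For a branch $\pi$ from $c$, put $s=|x-x(\pi)|$. Then $|P_Sp^\pm(\pi)|\le Cs$ and $|y-x(\pi)|^2\ge s^2/2-|\eta|^2$. By \textsc{Claim III}, the expression in braces is at most
\[
\Psi(\pi_0)+C|P_{S^\perp}\eta|+Cs|\eta|+M|\eta|^2-s^2\le\Psi(\pi_0)+C_4H^0_{x,S}(y),
\]
with $H^0_{x,S}$ from Remark \ref{rem:barrier} and $C_4\ge1$. Consequently,
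\[
g_c(x)=1+\Psi(\pi_0)\ge1,\qquad p^\pm(\pi_0)\in D^-g_c(x),\qquad g_c\le g_c(x)+C_4H^0_{x,S}.
\]

Consider the optimal stopping problem
\[
V_c(y)=\sup_\tau\E\big[e^{-\rho\tau}g_c(\Phi_\tau(y))\big].
\]
For large $\rho$, the usual moment estimates bound $\E\sup_te^{-\rho t}(|D\Phi_t(y)|^2+|D^2\Phi_t(y)|)$ uniformly in $y$. The functions under the supremum are then uniformly Lipschitz and semiconvex, and so is $V_c$. By dynamic programming, $e^{-\rho t}\mathsf P_tV_c\le V_c$.

By \eqref{eq:barrier}, for large $\rho$ and every $\delta>0$, the process $e^{-\rho t}\big(g_c(x)+C_4H^\delta_{x,S}(\Phi_t(x))\big)$ is a nonnegative supermartingale. It dominates $e^{-\rho t}g_c(\Phi_t(x))$, so $V_c(x)\le g_c(x)+C_4\delta$. Thus $V_c\ge g_c$, with equality on $E_c$. It follows that $p^\pm(\pi_0)\in D^-V_c(x)$.

Finally, let $V=\sum_cV_c$, a finite sum. Since $e^{-\rho t}\mathsf P_tV\le V$, Dynkin's formula shows that $V$ is a viscosity supersolution of $\mathcal LV-\rho V=0$. Hence $v=V+\mathrm{Lip}(V)/\rho$ is a supersolution of \eqref{eq:HJB}. Each summand has a nonempty subdifferential everywhere. So, at each $x\in E$, the set $D^-v(x)$ contains two vectors differing by $2e_0(x)$. As $\langle e_0(x),Y(x)\rangle\ne0$, the function $v$ is not differentiable along $Y(x)$.
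\end{proof}

\begin{remark}
The control in Theorem \ref{thm:converse} is adapted to the Brownian filtration. We do not claim that it is of feedback form or optimal for a given reward. Nor do we claim that the bound $n\ge3k+2$ in (ii) is sharp. Item (i) needs no such bound.
\end{remark}

\section{Applications to stochastic drift-control problems}\label{sec:appl}

\subsection{Stability of H\"ormander's theorem under control}
By H\"ormander's condition we mean that the Lie algebra generated by $\sigma_1,\dots,\sigma_m$ spans $\R^n$ at every point.

\begin{corollary}\label{cor:dich}
Assume that the $\sigma_i$ are also real analytic and satisfy H\"ormander's condition. Then exactly one of the following holds.
\begin{enumerate}[(i)]
\item $\Rh(x)=\R^n$ for some $x$. For every $x_0$ and every control, $X_t$ has a density for almost every $t$.
\item $\Rh(x)\ne\R^n$ for all $x$. For every $x_0$, $T>0$ and $\eps\in(0,1)$, there is a continuous control with $|\alpha|\le\eps$ such that the singular part of the law of $X_t$ has mass at least $1-\eps$, for all $t$ in a subset of $[0,T]$ of measure at least $(1-\eps)T$.
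\end{enumerate}
\end{corollary}

\begin{proof}
Case (ii) is Theorem \ref{thm:converse}(i) with $k=n-1$. In case (i), some $n\times n$ minor $f$ of $(\sigma,\Gamma)$ is a nonzero analytic function. By Theorem \ref{thm:main}(ii), it suffices to prove that $\P(f(X_t)=0)=0$ for the times $t$ given by that theorem.

For smooth $\phi$, the function $|\phi|$ is locally semiconvex. Theorem \ref{thm:main}(i) therefore gives $\sigma_i\phi(X_t)=0$ a.s.\ on $\{\phi(X_t)=0\}$. By induction, all the derivatives $\sigma_{i_1}\cdots\sigma_{i_l}f$ vanish at $X_t$ a.s.\ on $\{f(X_t)=0\}$. Locally, each coordinate field is a smooth combination of brackets, so $f$ vanishes to infinite order at such a point. This contradicts analyticity unless the event is null.
\end{proof}

\begin{remark}
For an example, let $n=2p+1$, $m=2$ and
\[
\sigma_1=\partial_{x_1},\qquad\sigma_2(x)=(0,\phi(x_1)),\qquad\phi(s)=(\cos s,\sin s,\dots,\cos ps,\sin ps).
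\]
The It\^o and Stratonovich equations coincide. By Vandermonde's determinant, $\phi,\phi',\dots,\phi^{(2p-1)}$ are linearly independent at every point. So H\"ormander's condition holds and $\dim\Rh\equiv3$. For $p\ge2$, an arbitrarily small control puts most of the law of $X_t$ on a three-dimensional set, for most $t\in[0,T]$. For $p\ge5$, this set can be made of kinks of a semiconvex supersolution along $Y=[\sigma_1,[\sigma_1,\sigma_2]]$. Thus Theorem \ref{thm:main}(i) does not extend to brackets of length three.
\end{remark}

\subsection{Optimal feedback maps beyond the range of the noise}
Let $A$ be a separable metric space and $\rho>0$. Let $\beta=\beta_0(x)+\beta_1(x,a)$ and $g(x,a)$ be bounded and continuous, with $\beta$ Lipschitz in $x$ uniformly in $a$. For progressively measurable $A$-valued processes $(a_t)$, consider
\[
dX_t=\beta(X_t,a_t)\,dt+\sigma(X_t)\,dW_t,\qquad V(x_0)=\sup_{(a_t)}\E\int_0^\infty e^{-\rho t}g(X_t,a_t)\,dt .
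\]
We assume that $V$ is Lipschitz and locally semiconvex, and that
\[
S_t=e^{-\rho t}V(X_t)+\int_0^te^{-\rho s}g(X_s,a_s)\,ds
\]
is a supermartingale for every $(a_t)$. See \cite[Rem.~3.1]{FFR} for a discussion of these standard properties. The structure condition of \cite[Sec.~3.2]{FFR} is $\beta_1(x,a)\in R(x)$. Along trajectories it can be relaxed by one bracket.

\begin{corollary}
Under these assumptions, suppose that $\beta_1(x,a)\in\Rh(x)$ for all $x$ and $a$. Then the feedback map
\[
G(x)=\operatorname*{argmax}_{a\in A}\big\{g(x,a)+\langle\beta_1(x,a),D_{\Rh(x)}V(x)\rangle\big\}
\]
is defined at $X_t$, $dt\otimes\P$-a.e., along every controlled trajectory. Every optimal control satisfies $a_t\in G(X_t)$, $dt\otimes\P$-a.e.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{thm:main}(i). For the second we use a spike variation. Let $(a_t)$ be optimal, so that $S$ is a martingale. Take $t$ as in Theorem \ref{thm:main} which is also a Lebesgue point of $s\mapsto(\beta,g)(X_s,a_s)$ in $L^1(\P)$. Fix $a\in A$, and let $X'$ and $S'$ correspond to the control that switches to $a$ at time $t$. Standard estimates give, in $L^1(\P)$,
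\[
X'_{t+h}-X_{t+h}=h\Delta+o(h),\qquad\Delta=\beta_1(X_t,a)-\beta_1(X_t,a_t)\in\Rh(X_t).
\]
The map $D^-V$ is upper semicontinuous, and $\langle\cdot,\Delta\rangle$ is a.s.\ constant on $D^-V(X_t)$. By the mean value theorem and the Lipschitz bound on $V$,
\[
\frac{e^{\rho t}}h\,(S'_{t+h}-S_{t+h})\longrightarrow g(X_t,a)-g(X_t,a_t)+\langle\Delta,D_{\Rh(X_t)}V(X_t)\rangle\qquad\text{in }L^1(\P).
\]
The left side has nonpositive conditional expectation given $\F_t$, and the limit is $\F_t$-measurable. So the limit is nonpositive a.s. Letting $a$ range over a countable dense subset of $A$ completes the proof.
\end{proof}

\end{document}
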